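# Well-Posed Tree Backup and Retrace: How Many Traces Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient versions of Tree Backup and Retrace come with an $O(1/k)$ guarantee. It assumes that a matrix $A(\lambda)$ is nonsingular, and its constant depends on the smallest singular value of that matrix. We determine how far this guarantee can be improved by tuning $\lambda$, or by combining $m$ traces with different values of $\lambda$.

We first characterize exactly when tuning $\lambda$ is certain to remove a singularity. In all other cases the objective can vanish identically for every $\lambda$, even though the value function is representable. A two-state example shows this for both algorithms.

We then study the favorable case of traces proportional to the importance ratio, with a large policy mismatch. For $d$ features with leverage at most $K\ge d^2$, the best conditioning that $m$ traces can guarantee is $K^{-\Theta(m\,d^{1/m})}$, for all $m$ up to a constant times $\log d$. The lower bound allows the values of $\lambda$ to be chosen with hindsight, and uniformly random values match it. Polynomial conditioning is obtained with $O(\log K)$ traces.

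## 1. Introduction

Off-policy methods evaluate one policy from data generated by another. Multi-step methods usually correct for the difference with products of importance ratios, which can have very large variance. Tree Backup (Precup et al., 2000) and Retrace (Munos et al., 2016) replace these ratios with coefficients bounded by one.

Touati et al. (2018) showed that both methods can diverge with linear function approximation. They derived gradient versions, GTB($\lambda$) and GRetrace($\lambda$), which solve a linear system $A(\lambda)\theta+b(\lambda)=0$. Their analysis assumes that $A(\lambda)$ is nonsingular. The leading term of their bound scales as $1/(\delta^2k)$, where $\delta$ measures the distance to singularity.

Off-policy systems can be singular at $\lambda=0$. With importance sampling there is a standard remedy: as $\lambda\to1$ the system becomes a least-squares regression, which is well posed. Bounded traces do not reach that regression at $\lambda=1$. One may still hope that a singularity is an accident of one value of $\lambda$, which another value would remove.

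This paper determines when that is true and what it costs. Once the policy mismatch exceeds an explicit threshold, there are two cases.

- If the trace coefficient is not a constant multiple of the importance ratio, then $A(\lambda)$ can be zero for all $\lambda$ at once (Proposition 1).
- If it is a constant multiple, all but finitely many $\lambda$ give a nonsingular system. The best of them can nevertheless have $\log(1/\delta)$ of order $d\log K$. Two traces reduce this to $\sqrt d\,\log K$, and $m$ traces to $m\,d^{1/m}\log K$. These orders are tight (Propositions 3 and 4).

The same orders govern the asymptotic variance of the best linear combination of the $m$ trace equations. The lower bound therefore also applies to least-squares solvers, with any weighting of the equations.

## 2. Background and notation

We consider a finite Markov decision process with discount $\gamma\in(0,1)$, expected reward $r$, target policy $\pi$ and behavior policy $\mu$. The action-value function $Q^\pi$ is approximated by $\Phi\theta$, where the rows of $\Phi$ are the feature vectors $\phi(s,a)\in\mathbb R^d$. A *problem* consists of these objects, subject to the following assumption.

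**Assumption 1.** Every action has positive probability under $\mu$. The behavior chain on state-action pairs is irreducible and aperiodic, with stationary distribution $\xi$. With $\Xi=\operatorname{diag}(\xi)$, the matrix $M=\Phi^\top\Xi\Phi$ is nonsingular.

Expectations refer to the stationary behavior chain. We write $\langle f,g\rangle_\Xi=f^\top\Xi g$ and $\rho(s,a)=\pi(a|s)/\mu(a|s)$. A problem has *leverage at most $K$* if
$$\phi(s,a)^\top M^{-1}\phi(s,a)\le K\quad\text{for all }(s,a).$$
This is a scale-free way to say that the features are bounded and $M$ is well conditioned. It forces $K\ge d$.

**Off-policy traces.** Let $\kappa(s,a)\in[0,1]$ be a trace coefficient. Tree Backup uses $\kappa=\pi(a|s)$ and Retrace uses $\kappa=\min(1,\rho)$. Define
$$(P^{\kappa\mu}f)(s,a)=\sum_{s',a'}P(s'|s,a)\,\mu(a'|s')\,\kappa(s',a')\,f(s',a'),$$
and define $P^\pi$ in the same way with $\pi$ in place of $\mu\kappa$. Let $\phi_t=\phi(s_t,a_t)$ and $\bar\phi_t=\sum_a\pi(a|s_t)\phi(s_t,a)$. The trace and the TD error are
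$$e_t(\lambda)=\gamma\lambda\,\kappa(s_t,a_t)\,e_{t-1}(\lambda)+\phi_t,\qquad 
\varepsilon_t(\theta)=r_t+(\gamma\bar\phi_{t+1}-\phi_t)^\top\theta .$$
Expanding the stationary trace gives $\mathbb E[e_t(\lambda)\varepsilon_t(\theta)]=A(\lambda)\theta+b(\lambda)$, where
$$A(\lambda)=-\Phi^\top\Xi(I-\lambda\gamma P^{\kappa\mu})^{-1}(I-\gamma P^\pi)\Phi,\qquad 
b(\lambda)=\Phi^\top\Xi(I-\lambda\gamma P^{\kappa\mu})^{-1}r. \tag{1}$$
GTB($\lambda$) and GRetrace($\lambda$) minimize $\mathbf{MSPBE}_\lambda(\theta)=\frac12\|A(\lambda)\theta+b(\lambda)\|^2_{M^{-1}}$. See Propositions 1–3 of Touati et al. (2018).

If $Q^\pi=\Phi\theta^\circ$, then $\theta^\circ$ solves the system for every $\lambda$. The question is whether these systems determine it.

## 3. Off-policy singularity with function approximation

Fix a finite action set $\mathcal A$. A *profile* is a pair $\tau=(\mu_\tau,\pi_\tau)$ of distributions on $\mathcal A$ with $\mu_\tau>0$. For a finite set $\mathcal T$ of profiles, a *$\mathcal T$-problem* is one in which $(\mu(\cdot|s),\pi(\cdot|s))\in\mathcal T$ at every state. The ratio $\rho$ and the coefficients of Tree Backup and Retrace are functions on $\mathcal T\times\mathcal A$. We measure the policy mismatch by
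$$C=\max_{\tau\in\mathcal T}\sum_a\frac{\pi_\tau(a)^2}{\mu_\tau(a)} .$$

**Proposition 1.** *For $\kappa:\mathcal T\times\mathcal A\to[0,1]$, the following are equivalent.*

1. *In every $\mathcal T$-problem, $A(\lambda)$ is nonsingular for all but finitely many $\lambda\in[0,1]$.*
2. *In every $\mathcal T$-problem, $A(\lambda)\neq0$ for some $\lambda\in[0,1]$.*
3. *Either $\gamma^2C\le1$, or $\kappa=q\rho$ for a constant $q>0$.*

*Moreover, suppose that $\gamma^2C>1$, and let $\mathcal K$ be a linear space of functions on $\mathcal T\times\mathcal A$ that does not contain $\rho$. Then a single $\mathcal T$-problem with one feature has $A(\lambda)=0$ for all $\lambda\in[0,1]$ and all trace coefficients in $\mathcal K$.*

*Sketch of proof (full proof in Appendix A).* We construct a feature whose Bellman residual $g=(I-\gamma P^\pi)\phi$ satisfies $P^{\kappa\mu}g=0$. By (1), $A(\lambda)=-\langle\phi,g\rangle_\Xi$ for every $\lambda$. When $\gamma^2C>1$, this number can be set to zero. ∎

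The condition $\kappa=q\rho$ is restrictive. For Tree Backup it says that $\mu(a|s)=q$ whenever $\pi(a|s)>0$, as under uniform behavior. For Retrace it says that $\rho$ takes only one nonzero value.

**Counterexample.** Take two states, two actions and $\gamma=0.9$. The next state is always uniformly distributed. The target policy always goes right, so both algorithms use $\kappa=\mathbf 1\{\text{right}\}$. There is one feature.

| | (1, right) | (2, right) | (1, left) | (2, left) |
|---|---|---|---|---|
| $\mu$ | 1/4 | 1/2 | 3/4 | 1/2 |
| $\xi$ | 1/8 | 1/4 | 3/8 | 1/4 |
| $\phi$ | 13 | 7 | 1 | 0 |
| $g=\phi-\gamma P^\pi\phi$ | 4 | −2 | −8 | −9 |

Here $P^\pi\phi\equiv10$, and
$$P^{\kappa\mu}g\equiv\tfrac12\left(\tfrac44-\tfrac22\right)=0,\qquad \langle\phi,g\rangle_\Xi=\tfrac{52}8-\tfrac{14}4-\tfrac{24}8=0 .$$
For any $\theta^\circ$, the reward $r=\theta^\circ g$ gives $Q^\pi=\theta^\circ\phi$ and $A(\lambda)=b(\lambda)=0$. Hence $\mathbf{MSPBE}_\lambda(\theta)=0$ for all $\theta$ and all $\lambda$. Since $P^{\kappa\mu}g=0$, the $n$-step versions and their mixtures fail in the same way. Importance-sampling traces give $A(\lambda)=-\frac{15}4\cdot\frac{\gamma\lambda}{1-\gamma\lambda}$ on this problem, and identify $\theta^\circ$ for every $\lambda>0$.

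Nearby problems are also affected. Replace $\phi(1,\text{left})$ by $x$, recompute $g$, and take $r=g+\epsilon\mathbf 1_{(1,\text{left})}$ with $\epsilon>0$. Then $\|Q^\pi-\phi\|_\infty=\epsilon$, while for every $\lambda$
$$A(\lambda)=-\tfrac38(x-1)(x-8),\qquad -\frac{b(\lambda)}{A(\lambda)}=1+\frac{\epsilon x}{(x-1)(x-8)} .$$
As $x\uparrow1$, every $\lambda$ gives a nonsingular system, and all of these systems have the same arbitrarily bad solution.

## 4. Off-policy algorithms with several traces

A natural extension keeps one trace for each element of a set $\Lambda=\{\lambda_1,\dots,\lambda_m\}\subset[0,1]$ and minimizes $\sum_i\mathbf{MSPBE}_{\lambda_i}$. The saddle-point updates of Touati et al. extend to this objective with one dual vector per trace, at a cost of $O(md)$ per step. The curvature of the objective is
$$\delta(\Lambda)=\min_{v^\top Mv=1}\ \sum_{i=1}^m\|A(\lambda_i)v\|^2_{M^{-1}} .$$
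For $m=1$ and $M=I$, this is the constant $\delta$ in their bound.

A small $\delta(\Lambda)$ might only mean that the equations are badly weighted, so we also use a quantity that does not depend on the weighting. Stack the traces into $\mathbf e_t\in\mathbb R^{md}$ and the matrices $A(\lambda_i)$ into $\mathbf A\in\mathbb R^{md\times d}$. With the convention $0/0=0$, let
$$\iota(\Lambda)=\min_{v^\top Mv=1}\ \sup_{w\in\mathbb R^{md}}\frac{(w^\top\mathbf Av)^2}{\mathbb E[(w^\top\mathbf e_t)^2]} .$$

**Proposition 2.** *In every problem, $\iota(\Lambda)\ge(1-\gamma)^2\delta(\Lambda)/m$.*

*Suppose further that $Q^\pi=\Phi\theta^\circ$ and $\iota(\Lambda)>0$. Allow the observed rewards to carry bounded, centered, i.i.d. noise, and suppose that $\operatorname{Var}(\varepsilon_t(\theta^\circ)\mid s_t,a_t)\in[\nu_-,\nu_+]$. For $W\in\mathbb R^{d\times md}$ with $W\mathbf A$ nonsingular, let $\hat\theta_k$ solve $\sum_{t<k}W\mathbf e_t\,\varepsilon_t(\theta)=0$. Then $\sqrt k(\hat\theta_k-\theta^\circ)$ converges in law to a centered Gaussian with covariance $V_W$, and*
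$$\frac{\nu_-}{\iota(\Lambda)}\ \le\ \inf_W\operatorname{tr}(MV_W)\ \le\ \frac{d\,\nu_+}{\iota(\Lambda)} .$$

(See Appendix B. This is the usual method-of-moments calculation of Hansen, 1982.)

Thus $1/\iota(\Lambda)$ is the best constant these equations allow in front of $1/k$, up to the noise level and a factor $d$.

## 5. Conditioning Analysis

By Proposition 1, a large mismatch leaves only one case in which a guarantee is possible.

**Assumption 2.** $\kappa=q\rho$ for a constant $q\in(0,1]$.

This implies $\rho\le1/q$. If $q>\gamma^2$, the inequality $\|P^\pi f\|_\Xi\le\|f\|_\Xi/\sqrt q$ from Appendix A gives $\delta(\{0\})\ge(1-\gamma/\sqrt q)^2$, so one trace is enough. We are interested in $q<\gamma^2$. The positive constants $c_0,c_1,\dots$ below depend only on $\gamma$ and $q$.

Under Assumption 2 we have $P^{\kappa\mu}=qP^\pi$. Hence $A(\lambda)=-F(\gamma q\lambda)$, where
$$F(z)=\Phi^\top\Xi(I-zP^\pi)^{-1}(I-\gamma P^\pi)\Phi
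=M+(z-\gamma)\sum_{n\ge0}z^n\,\Phi^\top\Xi(P^\pi)^{n+1}\Phi. \tag{2}$$
The function $F$ is analytic in the unit disc, and $F(\gamma)=M$. The algorithms have access to it only on $[0,\gamma q]$.

**Proposition 3 (lower bound).** *Let $q<\gamma^2$ and $1\le m\le c_1\log(K/d)$. Let $D$ be the largest integer with $\binom{D+m}m\le d$. There is a problem with $d$ features and leverage at most $K$ such that*
$$\iota(\Lambda)\le(K/d)^{-c_1(D+1)}\qquad\text{for every }\Lambda\subset[0,1]\text{ with }|\Lambda|=m .$$
*The problem has two actions, with $\pi(\mathrm{right}|s)=1$ and $\mu(\mathrm{right}|s)=q$ at every state. Tree Backup and Retrace coincide on it and satisfy Assumption 2. The matrix $M$ is a multiple of the identity.*

*Sketch of proof (full proof in Appendix C).* We realize $F(z)$ as a multiple of $8m\,h(z)I+(z-\gamma)\sum_{i\le m}z^{i-1}S_i$. The polynomial $h$ is small near $[0,\gamma q]$, and the $S_i$ are shifts on the monomials of degree at most $D$ in $m$ variables. Interpolation at the $m$ chosen points produces a small vector $y\in\mathbb R^m$. The vector of monomials in $y$ is then annihilated by all $m$ matrices, except for its entries of degree $D$. ∎

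For $m=1$ we have $D+1=d$. Taking $K=e^{1/c_1}d$ gives
$$\sup_{\lambda\in[0,1]}\delta(\{\lambda\})\le\frac{e^{-d}}{(1-\gamma)^2}.$$
For $q=1/2$ the policies are those of the counterexample of Touati et al., and any $\gamma>1/\sqrt2$ is allowed.

This slows the algorithm itself. Rescale the features so that $M=I$. The expected primal update of GTB is $\theta_{k+1}=\theta_k-\alpha_kA^\top\omega_k$, where $\omega_k$ is the dual vector. Along a unit vector $v$ with $\|Av\|^2=\delta$, the first $k$ updates move $\theta$ by at most $\sqrt\delta\sum_{j<k}\alpha_j\|\omega_j\|$.

**Proposition 4 (upper bound).** *Consider any problem that satisfies Assumption 2 and has $d$ features with leverage at most $K$. Let $\lambda_1,\dots,\lambda_m$ be independent and uniform on $[0,1]$. For every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\delta(\Lambda)\ge(2K)^{-c_2\,m\,(d/\eta)^{1/m}} .$$

*Sketch of proof (full proof in Appendix D).* Restrict $F$ to the subspace that the previous traces determine poorly. The determinant of the restriction is analytic and is not small at $\gamma$, so it is not very small at a random point. Only a small fraction of its singular values can then be tiny. Each new trace divides the dimension of the poorly determined subspace by about $d^{1/m}$. ∎

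The two bounds match.

**Corollary.** *Let $q<\gamma^2$, $K\ge d^2$ and $1\le m\le c_0\log d$. Taking the infimum over problems that satisfy Assumption 2 and have $d$ features with leverage at most $K$,*
$$\inf_{\text{problems}}\ \sup_{|\Lambda|=m}\delta(\Lambda)=K^{-\Theta(m\,d^{1/m})}.$$
*The same holds for $\iota$. The implied constants depend only on $\gamma$ and $q$.*

*Proof.* Take $c_0\le\min(c_1,1/2)$, so that Proposition 3 applies and $d^{1/m}\ge e^2$. From
$$d<\binom{D+1+m}m\le\Big(\frac{e(D+1+m)}m\Big)^m$$
we get $D+1\ge m(d^{1/m}/e-1)\ge m\,d^{1/m}/5$. Since $K/d\ge\sqrt K$, Proposition 3 gives $\iota\le K^{-c_1md^{1/m}/10}$ on its problem. Proposition 4 with $\eta=1/2$ bounds $\sup_\Lambda\delta$ from below on every problem.

Proposition 2 transfers each bound to the other quantity, at the cost of a factor $m/(1-\gamma)^2$. This factor is absorbed when $c_0$ is small, because $d^{1/m}\ge e^{1/c_0}$. ∎

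At the upper end of this range the conditioning is still quasi-polynomial, of order $K^{-\Theta(\log d)}$. It becomes polynomial once $m$ is a large enough multiple of $\log K$.

**Proposition 5.** *In the setting of Proposition 4, take instead $m=\lceil c_3\log(2K)\rceil$ and $\lambda_i=i/m$. Then*
$$\delta(\Lambda)\ge\tfrac14\big(q/(2e)\big)^{2m}=(2K)^{-O(1)} .$$
*Moreover, there are real weights $w_i$, depending only on $m$ and $q$, such that $\sum_iw_i\,v^\top A(\lambda_i)v\le-\frac12v^\top Mv$ for all $v$.*

(See Appendix E.)

The second statement says that the ordinary TD update with the combined trace $\sum_iw_ie_t(\lambda_i)$ has stable expected dynamics, with no gradient correction.

## 6. Related Work and Discussion

The table compares the available guarantees under a large policy mismatch.

| Work | Traces | Result |
|---|---|---|
| Bertsekas & Yu (2009) | importance sampling | well posed for $\lambda$ near 1 |
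| Kolter (2011); Amortila et al. (2020) | $\lambda=0$ | can be nearly or exactly singular |
| Touati et al. (2018) | one bounded trace | nonsingularity is assumed |
| Proposition 1 | $\kappa\not\propto\rho$, all $\lambda$ together | worst-case $\delta=0$ |
| Corollary | $\kappa\propto\rho$, best $m$ values of $\lambda$ | worst-case $\delta=K^{-\Theta(md^{1/m})}$ |
| Proposition 5 | $\kappa\propto\rho$, $O(\log K)$ fixed values | $\delta\ge(2K)^{-O(1)}$ |

**Singular and ill-conditioned systems.** Perdomo et al. (2022) showed that invertibility of the one-step matrix is necessary for a broad class of linear estimators. Amortila et al. (2026) express the error of LSTD through a coverage parameter built from its inverse. Wang et al. (2021) obtained exponential error amplification along a chain of feature blocks, and our construction for $m=1$ is similar in spirit. These results concern one-step data or one-step equations. Our examples use stationary trajectories, and each must defeat a continuum of multi-step equations at once.

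Wang & Bertsekas (2013) and Na & Lee (2026) stabilize iterations for singular systems. Stabilization cannot recover $\theta^\circ$ in Section 3, where $A(\lambda)$, $b(\lambda)$ and $M$ do not depend on it.

**Multi-step remedies.** Sufficiently long importance-weighted returns restore stability (Bertsekas & Yu, 2009; Chen & Maguluri, 2022; Lee, 2024). Proposition 5 obtains this effect by polynomial extrapolation in $\lambda$. Chen & Maguluri observe that truncating the ratios weakens the benefit of long returns. Proposition 1 identifies when the benefit can disappear entirely. To our knowledge, neither this characterization nor the dependence on $m$ in the Corollary has appeared before.

**Tools.** The view of TD methods as instrumental-variable estimators goes back to Bradtke & Barto (1996), and Ueno et al. (2011) study general estimating equations for policy evaluation. Geometric vectors are the classical approximate eigenvectors of a truncated shift (Trefethen & Embree, 2005), and Appendix C uses a multivariate version. The lemma in Appendix D is a standard minimum-modulus estimate of Cartan type (Levin, 1996), which we prove for completeness.

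## 7. Conclusion

Under a large policy mismatch, the nonsingularity assumption behind GTB and GRetrace can always be met by tuning $\lambda$ exactly when the trace coefficient is proportional to the importance ratio. Even then, the best single $\lambda$ can leave an exponentially large constant in the $O(1/k)$ rate. With $m$ traces the exponent falls from order $d\log K$ to order $m\,d^{1/m}\log K$.

Our lower bounds concern methods built on the trace equations. They are not information-theoretic, as Proposition 5 shows. We have not matched the constants in the exponents, and the statistical statement in Proposition 2 is asymptotic.

## A. Proof of Proposition 1

Statement 1 clearly implies statement 2.

**Statement 3 implies statement 1.** The function $\det A(\lambda)$ is rational and has no pole in $[0,1]$. It suffices to show that it is not identically zero.

If $\kappa=q\rho$, then $P^{\kappa\mu}=qP^\pi$, and (1) at $\lambda=1/q$ equals $-M$.

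Suppose instead that $\gamma^2C\le1$. Cauchy–Schwarz gives $\big(\sum_a\pi(a|s)f(s,a)\big)^2\le C\sum_a\mu(a|s)f(s,a)^2$. Jensen's inequality and stationarity then give $\|P^\pi f\|_\Xi^2\le C\|f\|_\Xi^2$. For $f\ne0$,
$$2\langle f,(I-\gamma P^\pi)f\rangle_\Xi=\|(I-\gamma P^\pi)f\|_\Xi^2+\|f\|^2_\Xi-\gamma^2\|P^\pi f\|_\Xi^2>0,$$
because $I-\gamma P^\pi$ is invertible and $\xi>0$. Hence $A(0)$ is nonsingular.

**The construction.** We now prove the last assertion. Applied to $\mathcal K=\operatorname{span}\{\kappa\}$, it also shows that statement 2 implies statement 3.

Equip functions on $\mathcal T\times\mathcal A$ with the inner product $\langle\cdot,\cdot\rangle$ under which $\tau$ is uniform and $a\sim\mu_\tau$. Since $\rho\notin\mathcal K$, there is a function $u$ with
$$\gamma\langle u,\rho\rangle=1,\qquad\langle u,\kappa\rangle=0\quad\text{for all }\kappa\in\mathcal K .$$
Choose $N\ge1$ with $(\gamma^2C)^{-N}\|u\|^2\le1/4$. Then choose $x\in(0,1)$ with $x(1-x)=(\gamma^2C)^{-N}\|u\|^2$. Let $\tau^*$ be a profile attaining $C$.

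The process has an idle state with profile $\tau^*$. Under either policy it stays there with probability $1/2$. Otherwise it draws a uniform sign $\sigma$, runs through steps $0,\dots,N+1$, and returns to the idle state. Steps $0,\dots,N$ have profile $\tau^*$. The profile $\tau$ of step $N+1$ is drawn uniformly from $\mathcal T$ on entering that step.

Let $a_j$ be the action at step $j$, and put
$$Y_0=1,\qquad Y_j=Y_{j-1}\,\frac{\rho(\tau^*,a_j)}{\gamma C}\quad(1\le j\le N).$$
The state at step $j$ records $\sigma$, $j$, the current profile and, if $j\ge1$, the value $Y_{j-1}$. There are finitely many reachable states. The chain on them is irreducible, and the idle loop makes it aperiodic.

The first row of the following table defines the feature.

| | idle | step $0$ | step $1\le j\le N$ | step $N+1$ |
|---|---|---|---|---|
| $\phi$ | $0$ | $\sigma x$ | $\sigma Y_j$ | $\sigma Y_Nu(\tau,a_{N+1})$ |
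| $\gamma P^\pi\phi$ | $0$ | $\sigma$ | $\sigma Y_j$ | $0$ |
| $g=\phi-\gamma P^\pi\phi$ | $0$ | $\sigma(x-1)$ | $0$ | $\sigma Y_Nu(\tau,a_{N+1})$ |

The second row follows from $\mathbb E\sigma=0$, $\sum_a\pi_{\tau^*}(a)\rho(\tau^*,a)=C$ and $\gamma\langle u,\rho\rangle=1$. Since $x\neq0$, we have $M>0$.

Let $\kappa\in\mathcal K$. The function $P^{\kappa\mu}g$ can be nonzero only at the idle state and at step $N$. It vanishes at the former because $\mathbb E\sigma=0$, and at the latter because $\langle u,\kappa\rangle=0$. By (1), $A(\lambda)=-\langle\phi,g\rangle_\Xi$ for every $\lambda$.

All steps have the same stationary probability, and $\mathbb EY_N^2=(\gamma^2C)^{-N}$. Therefore $\langle\phi,g\rangle_\Xi$ is proportional to
$$x(x-1)+(\gamma^2C)^{-N}\|u\|^2=0 .\qquad∎$$

## B. Proof of Proposition 2

Write $w=(w_1,\dots,w_m)$ with $w_i\in\mathbb R^d$. Since $\kappa\le1$, we have $|w_i^\top e_t(\lambda_i)|\le\sum_{n\ge0}\gamma^n|w_i^\top\phi_{t-n}|$. By the Minkowski and Cauchy–Schwarz inequalities,
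$$\mathbb E[(w^\top\mathbf e_t)^2]\le\frac m{(1-\gamma)^2}\sum_i\|w_i\|_M^2 .$$
Choosing $w_i=M^{-1}A(\lambda_i)v$ proves the first claim.

Let $\Sigma=\mathbb E[\mathbf e_t\mathbf e_t^\top]$. The columns of $\mathbf A=\mathbb E[\mathbf e_t(\gamma\bar\phi_{t+1}-\phi_t)^\top]$ lie in the range of $\Sigma$. So with $J=\mathbf A^\top\Sigma^\dagger\mathbf A$, the number $\iota(\Lambda)$ is the smallest eigenvalue of $M^{-1/2}JM^{-1/2}$. In particular,
$$1/\iota(\Lambda)\le\operatorname{tr}(MJ^{-1})\le d/\iota(\Lambda).$$

The vectors $\mathbf e_t\varepsilon_t(\theta^\circ)$ are bounded, stationary and ergodic martingale differences. Put $U=(W\mathbf A)^{-1}W$. The ergodic theorem and the martingale central limit theorem give the stated convergence, with
$$V_W=U\,\mathbb E[\varepsilon_t(\theta^\circ)^2\mathbf e_t\mathbf e_t^\top]\,U^\top,\qquad\text{so that}\qquad \nu_-U\Sigma U^\top\preceq V_W\preceq\nu_+U\Sigma U^\top .$$

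Let $U_0=J^{-1}\mathbf A^\top\Sigma^\dagger$. Since $U\mathbf A=I$,
$$U\Sigma U^\top-J^{-1}=(U-U_0)\Sigma(U-U_0)^\top\succeq0,$$
with equality for $W=\mathbf A^\top\Sigma^\dagger$. Multiplying by $M$ and taking traces completes the proof. ∎

## C. Proof of Proposition 3

Put $C=1/q$, so that $\gamma^2C>1$, and let
$$N=\Big\lfloor\frac{\log(K/d)}{4\log(1/\gamma)}\Big\rfloor .$$
By hypothesis $\log(K/d)\ge m/c_1$. Taking $c_1$ small therefore makes $N/m$ larger than any given constant. In particular we may assume that $N\ge m$.

**The process.** States are triples $(i,\sigma,j)$, where $0\le i\le m+1$, $0\le j\le N$, and $\sigma$ is $\pm\sqrt d$ times a coordinate vector of $\mathbb R^d$. A *restart* moves to $(i,\sigma,0)$ with $(i,\sigma)$ drawn uniformly. Thus $\mathbb E\sigma=0$ and $\mathbb E\sigma\sigma^\top=I$.

The action right increases $j$ by one if $j<N$. Every other transition is a restart. The behavior chain is irreducible and aperiodic. Under $\xi$, the pair $(i,\sigma)$ is uniform and independent of the level $j$ and the action, and
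$$\xi(\text{level }j,\ \text{right})=p_0C^{-j},\qquad p_0=\frac{C^{-1}(1-C^{-1})}{1-C^{-N-1}}\ge\frac{C-1}{C^2}.$$
Both algorithms have $\kappa=\mathbf 1\{\text{right}\}=q\rho$.

**The features.** Index $\binom{D+m}m$ of the $d$ coordinates by the multi-indices $\alpha\in\mathbb N^m$ with $|\alpha|\le D$. Let $\alpha+1_i$ denote $\alpha$ with its $i$-th entry increased by one. For $1\le i\le m$, define $(S_ix)_\alpha=x_{\alpha+1_i}$ when $|\alpha|<D$, and let all other coordinates of $S_ix$ be zero. Then $\|S_i\|\le1$.

Let $f_0=1/2$ and $f_j=\gamma^{-j}$ for $1\le j\le N$. Set $\phi(\cdot,\text{left})=0$ and $\phi((i,\sigma,j),\text{right})=\Psi_{i,j}\sigma$, where
$$\Psi_{0,j}=\sqrt{8m}\,f_jI\quad(0\le j\le N),\qquad \Psi_{i,0}=I,\quad\Psi_{i,i}=S_i^\top\quad(1\le i\le m),$$
$$\Psi_{m+1,0}=\Big(mI-\sum_{i=1}^mC^{-i}S_i^\top S_i\Big)^{1/2}.$$
All other $\Psi_{i,j}$ are zero, including those with $j>N$.

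Features have mean zero after a restart, so
$$\Phi^\top\Xi(P^\pi)^n\Phi=\frac{p_0}{m+2}\sum_{i,j}C^{-j}\Psi_{i,j}\Psi_{i,j+n}^\top .$$
Consequently,
$$F(z)=\frac{p_0}{m+2}\sum_i\ \sum_{j\le l}C^{-j}z^{l-j}\,\Psi_{i,j}(\Psi_{i,l}-\gamma\Psi_{i,l+1})^\top .$$
We evaluate the inner sum for each $i$.

- For $i=0$, the difference $f_l-\gamma f_{l+1}$ (with $f_{N+1}=0$) equals $-1/2$ at $l=0$, equals $\gamma^{-N}$ at $l=N$, and vanishes otherwise. The inner sum is $8m\,(h(z)-\frac14)I$, where
$$h(z)=\gamma^{-N}\sum_{j=0}^NC^{-j}f_j\,z^{N-j}.$$
- For $1\le i\le m$, it is $I+C^{-i}S_i^\top S_i+(z-\gamma)z^{i-1}S_i$.
- For $i=m+1$, it is $mI-\sum_{l=1}^mC^{-l}S_l^\top S_l$.

Adding these terms gives
$$F(z)=\frac{p_0}{m+2}\Big[8m\,h(z)I+(z-\gamma)\sum_{i=1}^mz^{i-1}S_i\Big].\tag{3}$$
Let $a=8mp_0/(m+2)$. Then $M=F(\gamma)=a\,h(\gamma)I$, and $h(\gamma)\ge1/2$. Since $\|\phi\|^2\le8md\gamma^{-2N}$, the leverage is at most $2(m+2)d\gamma^{-2N}/p_0$. When $N/m$ is large, this is at most $d\gamma^{-4N}\le K$.

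The problem is now fixed, and it does not depend on $\Lambda$.

**An approximate common null vector.** Given $\Lambda$, let $z_l=\gamma\lambda_l/C$. Let $p(z)=\sum_{i=1}^my_iz^{i-1}$ be the polynomial that interpolates
$$G(z)=\frac{8m\,h(z)}{\gamma-z}$$
at $z_1,\dots,z_m$.

To bound $y$, put $R_0=1/(\gamma C)$, so that $\gamma/C<R_0<\gamma$. On the circle $|z|=R_0$ we have $|h(z)|\le(N+1)(\gamma^2C)^{-N}$. Newton's interpolation formula and Cauchy's formula for divided differences read
$$p(z)=\sum_{j=1}^mG[z_1,\dots,z_j]\prod_{l<j}(z-z_l),\qquad 
G[z_1,\dots,z_j]=\frac1{2\pi\mathrm i}\oint_{|\zeta|=R_0}\frac{G(\zeta)\,d\zeta}{\prod_{l\le j}(\zeta-z_l)} .$$
The coefficients of $\prod_{l<j}(z-z_l)$ have absolute sum at most $2^{j-1}$. Hence
$$\|y\|_1\le m\Big(\frac2{R_0-\gamma/C}\Big)^m\,\frac{8m(N+1)}{\gamma-R_0}\,(\gamma^2C)^{-N}\le(\gamma^2C)^{-N/4},\tag{4}$$
where the last inequality holds when $N/m$ is large enough.

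Define $v\in\mathbb R^d$ by $v_\alpha=\prod_iy_i^{\alpha_i}$ for $|\alpha|\le D$, with zeros in any remaining coordinates. Let $v'$ keep only the entries of $v$ with $|\alpha|=D$. Then
$$\|v\|\ge1,\qquad\|v'\|\le\|y\|_1^D,\qquad S_iv=y_i(v-v').$$
Substituting in (3), and using $(z_l-\gamma)p(z_l)=-8m\,h(z_l)$, we obtain
$$F(z_l)\,v=a\,h(z_l)\,v'\qquad(l=1,\dots,m).\tag{5}$$

**Arbitrary weights.** Let $w=(w_1,\dots,w_m)\in\mathbb R^{md}$ and $\bar w=\sum_lh(z_l)w_l$. By (5),
$$(w^\top\mathbf Av)^2\le a^2\|\bar w\|^2\|v'\|^2 .\tag{6}$$

Consider the event that at time $t$ we have $i=0$, $j=N$ and the action is right. It has probability $p_0C^{-N}/(m+2)$. On this event the last $N+1$ actions were all right. Using $\gamma\lambda_l=Cz_l$,
$$e_t(\lambda_l)=\sqrt{8m}\,(\gamma C)^Nh(z_l)\,\sigma+(\gamma\lambda_l)^{N+1}e_{t-N-1}(\lambda_l).$$
Conditionally on the event, $\sigma$ is uniform and independent of the trajectory before time $t-N$. The cross term therefore has mean zero, and
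$$\mathbb E[(w^\top\mathbf e_t)^2]\ge\frac{p_0C^{-N}}{m+2}\cdot8m\,(\gamma C)^{2N}\|\bar w\|^2=a\,(\gamma^2C)^N\|\bar w\|^2 .\tag{7}$$

Combine (6), (7) and $v^\top Mv\ge a/2$, and then apply (4). For $N$ large,
$$\iota(\Lambda)\le2(\gamma^2C)^{-N}\|y\|_1^{2D}\le(\gamma^2C)^{-N(D+1)/2}.$$
Finally, $N\ge\log(K/d)/(8\log(1/\gamma))$. The claim follows once also $c_1\le\log(\gamma^2C)/(16\log(1/\gamma))$. ∎

## D. Proof of Proposition 4

The leverage and $\delta(\Lambda)$ are unchanged by an invertible linear map of the features, so assume that $M=I$. For unit vectors $u,v$,
$$|u^\top\Phi^\top\Xi(P^\pi)^n\Phi v|\le\|\Phi u\|_\Xi\,\|\Phi v\|_\infty\le\sqrt K .$$
Let $R=(1+\gamma)/2$ and $L=5\sqrt K/(1-\gamma)$. By (2),
$$F(\gamma)=I,\qquad\|F(z)\|\le L\quad\text{for }|z|\le R.\tag{8}$$

**Lemma.** *Let $f$ be analytic in a neighborhood of the disc $|z|\le R$, with $|f|\le1$ on the disc and $f(\gamma)\ne0$. If $Z$ is uniform on $[0,\gamma q]$, then*
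$$\mathbb E\log\frac1{|f(Z)|}\le c_4\log\frac1{|f(\gamma)|}.$$

*Proof.* Rescale to the unit disc. The point $\gamma$ becomes $x_0=\gamma/R$, and $Z$ becomes uniform on $[0,qx_0]$. Let $x_1=(1+x_0)/2$.

Write $f$ as the product of finitely many Blaschke factors $B_\zeta(z)=(z-\zeta)/(1-\bar\zeta z)$ and a function with no zero in the open disc. The latter is bounded by one, by the maximum principle. Both sides of the claim are additive over factors, so we treat each factor separately.

If a factor has no zero in $|z|<x_1$, then minus the logarithm of its modulus is nonnegative and harmonic there. Harnack's inequality gives the claim with constant $\big(\frac{x_1+x_0}{x_1-x_0}\big)^2$.

The remaining factors are the $B_\zeta$ with $|\zeta|<x_1$. For these, $|B_\zeta(Z)|\ge|Z-\operatorname{Re}\zeta|/2$, and so
$$\mathbb E\log\frac1{|B_\zeta(Z)|}\le\log\frac{4e}{qx_0},\qquad\text{while}\qquad\log\frac1{|B_\zeta(x_0)|}\ge\log\frac{1+x_0x_1}{x_0+x_1}>0 .$$
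The ratio of these two bounds depends only on $\gamma$ and $q$. ∎

Let $F_i=F(\gamma q\lambda_i)/L$ and $H_j=\sum_{i\le j}F_i^\top F_i$, with $H_0=0$. For $u\ge0$, let $\mathcal N_j(u)$ be the number of eigenvalues of $H_j$ that are smaller than $9^{-j}e^{-2u}$. Put $\ell=c_4\log L$.

**One more trace.** We claim that
$$\mathbb E\Big[\int_0^\infty\mathcal N_{j+1}(u+s)\,ds\ \Big|\ \lambda_1,\dots,\lambda_j\Big]\le\ell\,\mathcal N_j(u).\tag{9}$$

Let $\epsilon=3^{-j}e^{-u}\le1$ and $n=\mathcal N_j(u)$. Let the columns of $V\in\mathbb R^{d\times n}$ be orthonormal eigenvectors for the eigenvalues of $H_j$ below $\epsilon^2$. Let $n(s)$ be the number of singular values of $V^\top F_{j+1}V$ below $e^{-s}$. All its singular values are at most one, so
$$\int_0^\infty n(s)\,ds=\log\frac1{|\det(V^\top F_{j+1}V)|},$$
where an empty determinant equals one.

By (8), the function $f(z)=\det(V^\top F(z)V/L)$ is bounded by one on $|z|\le R$ and satisfies $f(\gamma)=L^{-n}$. By the lemma, the conditional expectation of the integral is at most $\ell n$. To prove (9), it remains to show that $\mathcal N_{j+1}(u+s)\le n(s)$.

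Consider the vectors $x=Vx'+x_\perp$, where $V^\top x_\perp=0$ and $x'$ lies in the span of the right singular vectors of $V^\top F_{j+1}V$ with singular value at least $e^{-s}$. They form a subspace of codimension $n(s)$. Writing $\beta=(x^\top H_{j+1}x)^{1/2}$, we have
$$\beta\ge\epsilon\|x_\perp\|,\qquad\beta\ge\|F_{j+1}x\|\ge e^{-s}\|x'\|-\|x_\perp\| .$$
Hence
$$\|x\|\le\|x'\|+\|x_\perp\|\le e^s(\beta+\beta/\epsilon)+\beta/\epsilon\le3e^s\beta/\epsilon .$$
By the Courant–Fischer theorem, at most $n(s)$ eigenvalues of $H_{j+1}$ lie below $(\epsilon e^{-s}/3)^2$. This proves (9).

**Iteration.** Since $\mathcal N_0(0)=d$, applying (9) $m$ times gives
$$\mathbb E\int_{[0,\infty)^m}\mathcal N_m(s_1+\dots+s_m)\,ds_1\cdots ds_m\le\ell^md .$$
Let $T=\sup\{u\ge0:\mathcal N_m(u)\ge1\}$, with $T=0$ if the set is empty. The integrand is at least one on the simplex $s_1+\dots+s_m<T$, whose volume is $T^m/m!$. Thus $\mathbb E\,T^m\le m!\,\ell^md$.

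By Markov's inequality, $T\le\ell\,m\,(d/\eta)^{1/m}$ with probability at least $1-\eta$. Finally,
$$\delta(\Lambda)=L^2\lambda_{\min}(H_m)\ge9^{-m}e^{-2T},$$
and $\ell$ is at most a constant times $\log(2K)$. ∎

## E. Proof of Proposition 5

Again assume that $M=I$. Let $z_i=\gamma q\lambda_i$, and let
$$w_i=\prod_{j\ne i}\frac{1/q-\lambda_j}{\lambda_i-\lambda_j}$$
be the Lagrange weights that extrapolate from $z_1,\dots,z_m$ to $\gamma$. Hermite's remainder formula gives
$$I-\sum_iw_iF(z_i)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}\ \prod_{i=1}^m\frac{\gamma-z_i}{\zeta-z_i}\cdot\frac{F(\zeta)}{\zeta-\gamma}\,d\zeta .$$
Each factor in the product has modulus at most $(\gamma-z_i)/(R-z_i)\le\gamma/R$. By (8), the right side has norm at most $(\gamma/R)^mLR/(R-\gamma)$. This is at most $1/2$ for a suitable $c_3$. Since $A(\lambda_i)=-F(z_i)$, the second statement follows.

For the first statement, the equal spacing of the nodes gives
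$$\sum_i|w_i|\le\sum_{i=1}^m\frac{(m/q)^{m-1}}{(i-1)!\,(m-i)!}=\frac{(2m/q)^{m-1}}{(m-1)!}\le\Big(\frac{2e}q\Big)^m .$$
For every unit vector $v$,
$$\frac12\le\Big\|\sum_iw_iF(z_i)v\Big\|\le\Big(\frac{2e}q\Big)^m\max_i\|A(\lambda_i)v\| .$$
Hence $\delta(\Lambda)\ge\frac14\big(q/(2e)\big)^{2m}$. ∎
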